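\documentclass[10pt,a4paper,notitlepage,prl]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Copycats Catch Up: Scheduled Replicated Annealing Reaches the
Message-Passing Threshold of the Binary Perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $y$ binary perceptron students trained with the perceptron cost on
$\alpha N$ random examples labelled by a binary teacher. They attract each other
through a pairwise ferromagnetic coupling and evolve by Metropolis sweeps that
visit every weight once, in random order. Simulations suggest that this
algorithm, Replicated Simulated Annealing (RSA), matches Bayes-optimal
Approximate Message Passing (AMP) when there are enough students. We prove that
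it does if the temperature and the coupling may be scheduled freely. For every
$\alpha$ above the AMP threshold $\alpha_c\approx1.493$ and every sufficiently
large even $y$, a data-independent schedule of $O(\log N)$ sweeps brings all
students exactly to the teacher, with high probability as $N\to\infty$ along odd
values with $y$ fixed. At every $\alpha$, the average of enough students can be
brought arbitrarily close to any given AMP iterate in a bounded number of sweeps.
Both results persist when the examples are split into a fixed number of equal
shards and each student sees only one. The schedules are not monotone, and the
proof uses the Metropolis sweep rule. Whether slow cooling at fixed coupling
reaches $\alpha_c$ remains open.
\end{abstract}
\maketitle

Message passing and Monte Carlo are the two main algorithms that statistical
mechanics has given to inference. The first can be analyzed exactly, but it is
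tailored to the distribution of the data. The second needs only an energy
function, but glassy states can stop it. The binary perceptron in the
teacher-student scenario displays this contrast clearly. With $\alpha N$ examples
and $N$ weights, the data identify the teacher above
$\alpha\approx1.25$~\cite{gyorgyi,sts,barbier}. AMP~\cite{rangan} finds it above
$\alpha_c\approx1.493$~\cite{barbier}. No first-order method with boundedly many
iterations is more accurate than AMP~\cite{cmw,mw}, and no polynomial algorithm
is known below $\alpha_c$. Simulated annealing is observed to fail up to
$\alpha\approx1.6$~\cite{cds}.

Baldassi \textit{et al.}~\cite{baldassi} proposed annealing several coupled
copies of the system. Angelini and Ricci-Tersenghi~\cite{art} conjectured, from a
study of planted coloring, that this restores the Bayes-optimal algorithmic
threshold. Catania, Decelle and Seoane~\cite{cds} computed the replica-symmetric
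phase diagram of coupled binary perceptrons and found numerically that the RSA
threshold approaches $\alpha_c$ as students are added. They also asked what
happens when students receive different examples.

Rigorous results are much more limited. Convergence of RSA under very slow
cooling is studied in~\cite{glv}. Liu \textit{et al.}~\cite{liu} proved weak
recovery by Glauber dynamics at large signal strength, and asked whether it can
reach the algorithmic threshold, possibly with annealing, in problems with a hard
phase. Rajaraman and Wu~\cite{rw} related Glauber dynamics to AMP in the spiked
Wigner model, under a mixing hypothesis. Das and Schramm~\cite{ds} reached the
tensor PCA threshold up to a constant factor, by restarting the chain from an
average of its trajectory. Averaging gradients over replicas was proposed
in~\cite{bcr}, and designing a loss to imitate AMP in~\cite{ag}.

In this paper, we show that RSA reaches $\alpha_c$ with finitely many students.
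We keep the Hamiltonian and the update rule of~\cite{cds} and choose only the
temperature and coupling of each sweep. To our knowledge, this is the first proof
that a single-spin Monte Carlo dynamics attains the AMP threshold of this model.

\medskip\noindent\textit{Model --}
Let $N$ be odd and $M=\lfloor\alpha N\rfloor$. The teacher $w_0$ and the patterns
$\xi^1,\dots,\xi^M$ are independent and uniform in $\{\pm1\}^N$, and
$\sigma^\mu=\mathrm{sign}(\xi^\mu\cdot w_0)$. Put
$A_{\mu i}=\sigma^\mu\xi_i^\mu/\sqrt N$. The students
$w_1,\dots,w_y\in\{\pm1\}^N$ have Hamiltonian
\begin{equation}\label{eq:H}
\beta\mathcal H=\beta\sum_{u=1}^yE(w_u)-\frac\gamma y\sum_{u<v}w_u\cdot w_v,
\qquad E(w)=\sum_{\mu=1}^M\big(-(Aw)_\mu\big)_+ .
\end{equation}
A \textit{sweep} with parameters $(\beta,\gamma)$ visits the $yN$ weights once
each, in a fresh uniformly random order. It flips the visited weight with
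probability $\min(1,e^{-\delta(\beta\mathcal H)})$. We generate the order by
independent uniform times $\tau_{ui}\in[0,1]$. A \textit{schedule} is a
deterministic list of pairs $(\beta,\gamma)$ with nonnegative entries. RSA starts
from independent uniform weights and performs one sweep for each pair.

We also allow the pairs $(\infty,0)$ and $(0,\infty)$, which accept exactly the
moves that do not increase the relevant term of~\eqref{eq:H}. Replacing $\infty$
by $N$ changes the probabilities below by $o(1)$. For even $y$, a $(0,\infty)$
sweep makes the students unanimous at each site, on the majority value if there
is one.

The \textit{magnetization} is $m_i=y^{-1}\sum_uw_{ui}$. For vectors in $\R^N$ or
$\R^M$ we write $\|x\|^2=N^{-1}\sum x_i^2$, while $|x|_1$ and $|x|_2$ are the
usual norms. Scalar functions act coordinatewise. We write $\Phi$ for the standard
normal distribution function, $\phi_v$ for the centered normal density of
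variance $v$, and $Z$ for a standard normal variable. ``With high probability''
(w.h.p.) refers to $N\to\infty$ with everything else fixed. The operator norm of
$A$ is bounded by a constant w.h.p., and we use this freely.

Let $w^i$ be $w$ with site $i$ flipped, and $S=\sqrt NAw$, whose entries are odd
integers. Checking the cases $S_\mu\le-3$, $S_\mu=\pm1$ and $S_\mu\ge3$ gives
\begin{equation}\label{eq:flip}
E(w^i)-E(w)=2w_ih_i(w)+\kappa(w),\qquad h(w)=A^{\sf T}\theta(S),\qquad
\kappa(w)=\frac{\#\{\mu:|S_\mu|=1\}}{2\sqrt N}.
\end{equation}
Here $\theta=1,\frac34,\frac14,0$ for $S\le-3$, $S=-1$, $S=1$, $S\ge3$
respectively.

\medskip\noindent\textit{Mean-field theory --}
Bayes-optimal AMP starts from $m^0=0$, $g^{-1}=0$, $q_0=0$ and iterates
\begin{equation}\label{eq:amp}
\omega^n=Am^n-V_ng^{n-1},\qquad
g^n=\frac{\phi_{V_n}(\omega^n)}{\Phi(\omega^n/\sqrt{V_n})},\qquad
m^{n+1}=\tanh(A^{\sf T}g^n+r_nm^n).
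\end{equation}
With $V_n=1-q_n$ and $u_n=\sqrt{q_n/V_n}$, its parameters obey
\[
r_n=\frac{2\alpha}{V_n}\,\E\frac{\phi_1(u_nZ)^2}{\Phi(u_nZ)},\qquad
q_{n+1}=\E\tanh(r_n+\sqrt{r_n}Z).
\]
State evolution gives $\|m^n-w_0\|^2\to1-q_n$ in
probability~\cite{rangan,barbier}; see Appendix~\ref{app:amp} for $\pm1$ patterns.
We define $\alpha_c$ as the least number such that $q_n\to1$ for all
$\alpha>\alpha_c$. The value $1.493$ is its numerical evaluation~\cite{barbier}
and is not used in the proofs.

RSA will imitate~\eqref{eq:amp} with two kinds of sweeps. At $\beta=0$ different
sites evolve independently. By the law of large numbers and Gronwall's lemma, as
$y\to\infty$ a magnetization starting at $m$ follows, uniformly in $m$,
\begin{equation}\label{eq:ode}
x'(s)=-(1+m)e^{-2\gamma x_+}+(1-m)e^{-2\gamma x_-},\qquad x(0)=m,
\end{equation}
where $x_\pm=\max(\pm x,0)$. The sweep therefore applies the odd continuous map
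$F_\gamma(m)=x(1)$. Note that $F_0(m)=-m$, because a free Metropolis sweep flips
everything. Near $\gamma=0.8$ the slope of $F_\gamma$ at the origin changes sign
and the map folds the interval. Call a finite composition of maps $F_\gamma$ with
$0\le\gamma<\infty$ a \textit{word}.

\begin{lemma}\label{lem:word}
Let $I_1,\dots,I_J\subset(0,1]$ be disjoint compact intervals,
$t_1,\dots,t_J\in(-1,1)$ and $\eps>0$. Some word $W$ satisfies $|W-t_j|<\eps$ on
$I_j$ for every $j$.
\end{lemma}

The magnetization of a site can thus store a finite record, and the coupling can
apply any odd function to that record. Approximation by compositions from a fixed
family of maps is familiar in neural network theory~\cite{cai}. Here the family
is dictated by the Metropolis rule.

Sweeps with $0<\beta\ll\gamma\ll1$ read the data. For $m\in[-\frac12,\frac12]^N$
and $q=\|m\|^2$, define
\begin{gather}
\Psi_q(z)=\int_0^1\Big[2\Phi\Big(\frac{tz}{\sqrt{1-t^2q}}\Big)-1\Big]dt,\qquad
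c(m)=\frac1N\sum_\mu\Psi_q'\big((Am)_\mu\big),\nonumber\\
R_i(m)=(A^{\sf T}\mathbf 1)_i-|m_i|\Big[\big(A^{\sf T}\Psi_q(Am)\big)_i-c(m)m_i\Big].
\label{eq:R}
\end{gather}
The bracket in~\eqref{eq:R} has the form of a gradient with an Onsager correction.

\begin{lemma}\label{lem:resp}
Given $\alpha,\delta,p,\eps>0$, there is $\eps_0>0$ such that the following holds
for every $\gamma\in(0,\eps_0)$, every sufficiently small $\beta>0$, and every
sufficiently large $y$. Let $m$ be a vector, possibly depending on the data, with
$\delta\le|m_i|\le\frac12$. Suppose that, given the data and $m$, the initial
configuration has these properties:
\begin{enumerate}
\item[(a)] Different sites are independent, and each student has at least $N/2$
weights that take either value with probability at least $p$.
\item[(b)] It can be coupled with independent signs $\bar w_{ui}$ of mean $m_i$
so that w.h.p. at most $\eps_0yN$ entries differ.
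\end{enumerate}
Then w.h.p. the magnetizations before and after a $(\beta,\gamma)$ sweep satisfy
\[
\frac1N\sum_i\big|m_i(1)-F_\gamma(m_i(0))-\beta R_i(m)\big|\le\eps\beta .
\]
The thresholds on $\beta$ and $y$ do not depend on $m$.
\end{lemma}

\noindent\textit{Results --}
The main theorem concerns exact learning.

\begin{theorem}\label{thm:main}
For every $\alpha>\alpha_c$ there is $y_0$ with the following property. For each
even $y\ge y_0$ there is a schedule of $O(\log N)$ sweeps, depending only on
$(\alpha,y,N)$, after which $w_1=\dots=w_y=w_0$ w.h.p.
\end{theorem}

The total cost is $O(N^2\log N)$ operations. The next result holds in all phases,
including the hard one.

\begin{theorem}\label{thm:amp}
For every $\alpha>0$, $n\ge0$ and $\eps>0$ there is a finite schedule,
independent of $N$ and $y$, with the following property. For each sufficiently
large even $y$, the final magnetization satisfies $\|m-m^n\|\le\eps$ w.h.p.
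\end{theorem}

The students do not need to share their examples.

\begin{theorem}\label{thm:fed}
Fix $\Gamma\ge1$. Split the examples into $\Gamma$ shards of equal size, up to
rounding, and the students into $\Gamma$ equal groups. Let the cost of each
student include only the shard of its group, and keep the coupling
in~\eqref{eq:H}. Then Theorems~\ref{thm:main} and~\ref{thm:amp} hold for $y$ a
multiple of $2\Gamma$, with schedules and thresholds on $y$ that also depend on
$\Gamma$. The quantities $\alpha$ and $m^n$ still refer to the pooled data.
\end{theorem}

For large $\Gamma$, each student sees far too few examples to identify the
teacher, yet all of them find it at the pooled threshold $\alpha_c$.

Lemmas~\ref{lem:word} and~\ref{lem:resp} are proved in Appendices~\ref{app:word}
and~\ref{app:resp}. Together they let the students evaluate $R$ repeatedly and
remember the answers. Appendix~\ref{app:amp} shows that these evaluations suffice
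to compute~\eqref{eq:amp}, and Appendix~\ref{app:end} removes the last errors at
zero temperature. One difficulty is common to both stages. The term $\kappa$
in~\eqref{eq:flip} is typically of order one, but it can be much larger at
exceptional configurations, which then trap the dynamics.
Appendix~\ref{app:kink} shows that a trajectory whose flips are spread over many
sites avoids them.

\medskip\noindent\textit{Discussion --}
The conjecture that enough coupled replicas attain the message-passing threshold
is true for this model when the schedule is part of the design of the algorithm.
In particular, the glassy states between $\alpha_c$ and $\alpha\approx1.6$ cannot
give an obstruction to RSA that is valid for all schedules.

Several things are not proved. Our schedules oscillate in both parameters, and we
give no useful bound on $y_0$ or on the constant number of sweeps in
Theorem~\ref{thm:amp}. They are not the linear cooling at fixed $\gamma$
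simulated in~\cite{art,cds}, whose threshold remains unknown. The folding of
$F_\gamma$ comes from visiting each weight once with the Metropolis rule, and the
proof does not cover heat-bath updates. Finally, we do not show that RSA fails
below $\alpha_c$.

\appendix
\setcounter{secnumdepth}{2}

\section{Sweeps at infinite temperature}\label{app:word}

We prove Lemma~\ref{lem:word}. We first reduce it to a statement about quadratic
maps, and then prove that statement.

\subsection{Reduction to quadratic maps}

The right side of~\eqref{eq:ode} is
$-2m+2\gamma x+2\gamma m|x|-2\gamma^2x|x|$ plus terms of third order. For small
$\gamma$ this gives, uniformly in $m\in[-1,1]$,
\begin{equation}\label{eq:smallg}
F_\gamma(m)=-m+\gamma m|m|+O(\gamma^2).
\end{equation}
Estimating the exponentials directly also gives
\begin{equation}\label{eq:path}
|x(s)-(1-2s)m|\le5\gamma|m|\qquad(\gamma\le1/20).
\end{equation}
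For small $m$ write $x=mx_1+m|m|x_2+O(|m|^3)$. Then
\[
x_1'=-2+2\gamma x_1,\qquad x_2'=2\gamma x_2+2\gamma|x_1|(1-\gamma x_1),
\qquad x_1(0)=1,\quad x_2(0)=0 .
\]
Hence $1-\gamma x_1=(1-\gamma)e^{2\gamma s}$ and, locally uniformly in $\gamma$,
\[
F_\gamma(m)=\lambda(\gamma)m+b(\gamma)m|m|+O(|m|^3),\qquad
\lambda(\gamma)=\frac{1-(1-\gamma)e^{2\gamma}}\gamma ,
\]
with $b(\gamma)>0$ for $0<\gamma<1$. Moreover $F_\gamma(m)-\lambda m$ is
$O(\delta)$-Lipschitz on $[-\delta,\delta]$, since the nonlinear part
of~\eqref{eq:ode} is. The power series of $\lambda+1$ has nonnegative
coefficients, so $\lambda$ increases from $-1$ to $\infty$. As $\lambda(1)=1$, it
vanishes at some $\gamma_*\in(0,1)$.

Call a continuous odd map $Q:\R\to\R$ \textit{realizable} if there are words
$W_\delta$ with $W_\delta(\delta x)/\delta\to Q(x)$ locally uniformly as
$\delta\to0$. Realizable maps are closed under composition and include all linear
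maps. They also include every \textit{quadratic} $x\mapsto ax+a'x|x|$ with
$a'\ne0$. Indeed, choose $\gamma$ with $\lambda(\gamma)=\delta ab(\gamma_*)/a'$.
Then
\[
F_\gamma(\delta x)=\delta^2\frac{b(\gamma_*)}{a'}\big(ax+a'x|x|+o(1)\big).
\]
Now restore the scale $\delta$ by $O(\log(1/\delta))$ sweeps with $\lambda=2$ and
a bounded number of further sweeps that adjust the factor and the sign. The
relative errors form a geometric series with sum $O(\delta)$.

We can enter the small scale injectively. By~\eqref{eq:smallg}, iterates of
$F_0\circ F_\gamma$ approximate $m/(1+T|m|)$ uniformly for any $T>0$. This
increasing map sends $[-1,1]$ into a small neighbourhood of $0$. There, if
$\lambda(\gamma)=\frac12$, the maps $2^nF_\gamma^{\circ n}$ converge uniformly to
an increasing bi-Lipschitz map. This is K\oe nigs' linearization, and it follows
from the Lipschitz bound above.

We can also leave the small scale towards any target. For $\gamma>1$, the maps
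$F_\gamma^{\circ n}(\lambda^{-n}x)$ converge locally uniformly to a nonconstant
continuous odd map, whose range is an interval invariant under $F_\gamma$. Let
$m_*>0$ solve $m_*=\tanh(\gamma m_*)$. For $0<m<m_*$ we have $x'(0)>0$ in the
autonomous equation~\eqref{eq:ode}, so $F_\gamma(m)>m$. The range therefore
contains $(-m_*,m_*)$, and $m_*\to1$ as $\gamma\to\infty$. One extra sweep matches
the entry and exit scales.

It thus suffices to show that compositions of quadratics can send disjoint
compact intervals $I_1<\dots<I_J$ of $(0,\infty)$ arbitrarily close to prescribed
nonzero reals. We may also use the M\"obius maps $x/(1-c|x|)$ on compact subsets
of $\{c|x|<1\}$, since they are limits of Euler schemes for $\dot x=x|x|$.

\subsection{Moving points}

Let $x_1,\dots,x_J$ be nonzero with $|x_1|<\dots<|x_J|$, and let $t_1,\dots,t_J$
be nonzero. We claim that some composition $W$ of quadratics and M\"obius maps
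has $W(x_j)=t_j$, has slope $1$ at $0$, and is Lipschitz near $0$ and near each
$x_j$.

In the coordinate $z=1/|x|$, M\"obius maps are translations. Put $z_j=1/|x_j|$
and take $P$ large. For $j=J,\dots,1$ in turn, translate until the $j$th point has
modulus $P$. Then apply $x-ax|x|$, with $a=O(1/P)$ chosen to give this point the
sign of $t_j$ and the coordinate $1/|t_j|+z_1-z_j$. This places it inside all the
untreated points, and it moves every other point by $O(1/P)$. The remaining
translations add up to $z_1-z_j+O(1/P)$. So the final positions are $t+O(1/P)$,
continuously and locally uniformly in $t$. By Brouwer's theorem, a small change
of the nominal targets makes them exactly $t$.

\subsection{Collapsing intervals}

Let $Q_1(x)=2x-x|x|$, $Q_2(x)=x(100-|x|)/99$ and $Q=Q_2\circ Q_1$. Then $Q(2)=0$,
$|Q(8)|>11$ and $|Q(11)|=1$. Thus $|Q|$ maps each of $[2,8]$ and $[8,11]$ over
$[2,11]$, and has infinitely many periodic points there. Some iterate $Q_*$ of $Q$
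therefore has $J$ distinct fixed points $p_1,\dots,p_J$ in $[2,11]$.

On $[0,1]$ the map $Q_*$ is increasing and concave. It fixes $0$ with slope
$\Lambda>1$ and satisfies $0\le1-Q_*(x)\le(1-x)^2$. As long as iterates stay below
$\frac12$, $k$ applications multiply them by $\Lambda^k$ up to a bounded factor.
By the previous subsection, choose $W_j$ that sends $1$ to $p_j$ and fixes
$p_{j+1},\dots,p_J$.

Scale the intervals into $(0,1)$ and iterate $x|x|$ to obtain the power $x^n$,
with $n$ large. The intervals now lie in $[e^{-Cn},e^{-cn}]$, and consecutive ones
are separated by a factor $e^{cn}$. For $j=J,\dots,1$ do the following.

Iterate $Q_*$ until the left end of the $j$th interval exceeds $\frac12$. This
takes $O(n)$ steps and leaves the lower intervals below $Ce^{-cn}$. Iterate $c'n$
more times, with $c'$ small. The $j$th interval is now within $2^{-2^{c'n}}$ of
$1$, while the lower ones stay below $e^{-cn/2}$. Then apply $W_j$. The ratios
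between the lower intervals have changed only by bounded factors, so the procedure
can continue.

Once an interval is placed near $p_j$, it undergoes $O(n)$ maps that fix $p_j$ and
have bounded Lipschitz constants near it. Its distance from $p_j$ is therefore at
most $e^{O(n)}2^{-2^{c'n}}\to0$. A last map sends each $p_j$ to its target. \qed

\section{Examples at the decision boundary}\label{app:kink}

Let $T_r$ be a sum of $r$ independent uniform signs. For odd $z$ define
\[
f_r(z)=\Prob(|z+2T_r|=1),\qquad
K_r(w)=\frac1{2\sqrt N}\sum_\mu f_r(\xi^\mu\cdot w).
\]
Thus $K_0=\kappa$, and $K_r$ is a smoothed version of it. We have
$f_r(z)=\Prob(T_r=j)$, where $j$ is the one of $(\pm1-z)/2$ with the parity of
$r$. The binomial identities give
\begin{equation}\label{eq:onestep}
f_{r-1}(z\pm2)=f_r(z)\pm a_r(z),\qquad a_r(z)=\frac jrf_r(z).
\end{equation}
From $\Prob(T_r=j)\le Cr^{-1/2}e^{-cj^2/r}$ we obtain, for $1\le r\le N$,
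\begin{equation}\label{eq:abound}
f_r\le Cr^{-1/2},\qquad a_r^2\le Cr^{-3/2}f_r,\qquad
|a_r|\le C\sqrt{\frac{\log(eN/r)}r}\,\big(f_r+N^{-1/2}\big).
\end{equation}
For the last bound, separate the values of $|j|$ below and above
$C\sqrt{r\log(eN/r)}$.

Call a process $w(0),w(1),\dots$, possibly stopped, \textit{$k$-spread} if each
step flips one site and, given the data and the past, each site is the next one
flipped with probability at most $1/k$.

\begin{lemma}\label{lem:kink}
There is $c_0=c_0(\alpha)>0$ with the following property. Fix $\eps\in(0,1)$ and
$K\ge1$. Let $N^{0.4}\le k\le N$ and $N^{0.05}\le L\le k$ satisfy
\[
(L/k)^{1/4}\log(eN/L)\le c_0\eps .
\]
Let $\mathcal W$ be a set of configurations, independent of the patterns, with
$\log|\mathcal W|\le k\log^2N$. For large $N$, outside a set of patterns of
probability at most $1/N$, every $k$-spread process in $\mathcal W$ satisfies, for
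each $t\ge L$,
\[
\Prob\Big(\text{step $t$ occurs},\ K_L(w(t-L))\le K,\
|\kappa(w(t))-K_L(w(t-L))|>\eps K\Big)\le N^{-2}.
\]
\end{lemma}

\begin{proof}
Put $\ell=\lfloor N^{0.05}\rfloor$ and $X_r=K_r(w(t-r))$. We compare $X_L$ with
$X_\ell$, and then $X_\ell$ with $X_0$.

\textit{From $L$ to $\ell$.} By the standard subgaussian norm bound and a union
bound, outside probability $e^{-k}$ every submatrix of $(\xi_i^\mu)$ with at most
$k$ rows and $k$ columns has norm at most $C\sqrt{k\log(eN/k)}$. Split any
$a\in\R^M$ into blocks of $k$ coordinates in decreasing order of modulus. The
Euclidean norms of the blocks sum to at most $|a|_2+|a|_1/\sqrt k$. Hence, for all
weights $0\le\pi_i\le1/k$ of total mass at most one,
\begin{equation}\label{eq:rip}
\sum_i\pi_i\Big|\sum_\mu a_\mu\xi_i^\mu\Big|\le
C\sqrt{\log(eN/k)}\,\big(|a|_2+|a|_1/\sqrt k\big).
\end{equation}
If the step from $t-r$ flips site $i$, then~\eqref{eq:onestep} gives
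\[
|X_{r-1}-X_r|=\frac1{2\sqrt N}\Big|\sum_\mu a_r\big(\xi^\mu\cdot w(t-r)\big)\xi_i^\mu\Big|.
\]
While $X_r\le2K$ and $r>\ell$, this is at most $CKN^{-0.025}\sqrt{\log N}$
by~\eqref{eq:abound}. By~\eqref{eq:abound} and~\eqref{eq:rip}, its conditional
mean is at most
\[
CK\sqrt{\log(eN/k)}\Big[r^{-3/4}N^{-1/4}+\sqrt{\log(eN/r)/(rk)}\Big].
\]
These means sum to at most $CK(L/k)^{1/4}\log(eN/L)\le\eps K/8$. Apply the Chernoff
bound for adapted nonnegative increments, stopped when $X_r$ exceeds $2K$. If
$X_L\le K$, it gives $|X_\ell-X_L|\le\eps K/2$ outside probability
$\exp(-N^{0.02})$.

\textit{From $\ell$ to $0$.} For an $\ell$-tuple $J$ of sites, let $w^J$ be the
result of flipping them in turn. Call $J$ \textit{bad for $w$} if
$K_\ell(w)\le2K$ and $|\kappa(w^J)-K_\ell(w)|>\eps K/2$. In a sequence of tuples,
call an entry \textit{fresh} if its site occurs nowhere else in its own tuple or
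in an earlier one. Call the sequence \textit{loose} if each tuple has at most $20$
entries that are not fresh. Put $n=\lceil kN^{-0.35}\rceil$. We claim that no
$w\in\mathcal W$ has a loose sequence of $n$ bad tuples.

Fix $w$ and a loose sequence. Let $U$ be the set of its sites, so
$|U|\le n\ell\le2N^{0.7}$. Condition on all $z_\mu=\xi^\mu\cdot w$. Only rows with
$|z_\mu|\le2\ell+1$ matter. In such a row, by Stirling's formula, the signs
$(\xi_i^\mu)_{i\in U}$ have density at most
\[
\frac{\max_x\Prob(T_{N-|U|}=x)}{\Prob(T_N=z_\mu)}\le1+\frac{Cn\ell^2}N
\]
with respect to the uniform law. At the cost of a factor $\exp(Cn\ell^2)$, we may
treat all these signs as independent and uniform, with the $z_\mu$ fixed.

Reveal the tuples in order. Given the previous tuples and the nonfresh entries of
$J$, the quantity $2\sqrt N\kappa(w^J)$ is a sum of independent Bernoulli
variables. At most $20$ applications of~\eqref{eq:onestep} and~\eqref{eq:abound}
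show that their means are $f_\ell(z_\mu)+o(1)(f_\ell(z_\mu)+N^{-1/2})$. By
Chernoff's bound, $J$ is bad with conditional probability at most
$e^{-c\sqrt N}$. The whole sequence is thus bad with probability at most
$\exp(Cn\ell^2-cn\sqrt N)$. There are at most $\exp(k\log^2N+n\ell\log N)$ choices
of $w$ and the sequence. Since $n\sqrt N\ge kN^{0.15}$, the claim holds outside
probability $\exp(-c'n\sqrt N)$.

Now let $B(w)$ be the set of sites of a maximal loose sequence of bad tuples, so
$|B(w)|\le n\ell$. By maximality, every bad tuple has at least $10$ entries that
lie in $B(w)$ or repeat an earlier entry of the tuple. Take $w=w(t-\ell)$. The
next $\ell$ flips of a $k$-spread process have this property with probability at
most $[\ell(n\ell+\ell)/k]^{10}=O(N^{-2.5})$.
\end{proof}

\section{Linear response of a sweep}\label{app:resp}

We prove Lemma~\ref{lem:resp}. We may assume $p\le\frac14$. Parameters are chosen
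in the order
\[
\eta,\quad\rho,\quad\rho',\quad\eps_0,\quad\gamma,\quad\beta,\quad1/y,
\]
each sufficiently small given the previous ones, and then $N\to\infty$. A quantity
is \textit{small} if this procedure makes it as small as we wish, w.h.p.
Constants $C$ depend only on $\alpha$ and $p$.

Let $w_u(s)$ be student $u$ at time $s$, and $w_{ui}$ its initial weight. Put
$s_\beta=1-\beta^{5/4}$. Let $D_{ui}$ be the energy change~\eqref{eq:flip} proposed
at time $\tau_{ui}$ if $\tau_{ui}\le s_\beta$, and $0$ otherwise. Brackets
$\langle\cdot\rangle$ denote the average over $(u,i)$.

\subsection{No student is trapped}

We show that w.h.p., for all $u$,
\begin{equation}\label{eq:apriori}
\kappa(w_u(s))\le C(1-s)^{-3/4}\qquad(0\le s\le s_\beta).
\end{equation}
By (a), $w_u(0)$ can be generated from another product configuration by flipping
each of $\lceil N/2\rceil$ specified sites independently with probability $p$.
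Perform these flips in random order, as a prelude to the sweep. Given their
number, which w.h.p. lies in $[pN/4,pN]$, they are $N/4$-spread. Reveal the other
students only after the prelude.

Fix a dyadic $x\in[\beta^{5/4}/2,\frac12]$. Follow the accepted flips of student
$u$, and stop if $\beta\kappa>1$ or if fewer than $xN/2$ of its sites are
unvisited. Since $\|h\|\le C$, half of the unvisited sites have
$|h_i|\le Cx^{-1/2}\le1/\beta$. So each proposal is accepted with probability
bounded below by an absolute constant. Summing a geometric series shows that the
flips are $cxN$-spread.

Apply Lemma~\ref{lem:kink} with $\mathcal W=\{\pm1\}^N$, $\eps=\frac12$ and
$L=\lfloor c'x^{3/2}N\rfloor$. For a small constant $c'$, its condition holds
uniformly in $x$ and $L$ is shorter than the prelude. By~\eqref{eq:abound},
$K_L\le Cx^{-3/4}$ at every configuration. Hence $\kappa\le Cx^{-3/4}$ from the
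start of the sweep up to and including the stopping step. This gives
$\beta\kappa\le C\beta^{1/16}<1$, so the first stopping rule never applies. The
second does not apply before time $1-x$, w.h.p. This proves~\eqref{eq:apriori}.

We also need a summation bound. Let $G(s)\in\R^N$ be predictable, with
$\|G(s)\|\le g(s)$ for a bounded deterministic $g$. Then
\begin{equation}\label{eq:sum}
\frac1N\sum_{i:\tau_{ui}\le s_\beta}|G_i(\tau_{ui})|\le
\int_0^{s_\beta}\frac{g(s)}{\sqrt{1-s}}\,ds+o(1).
\end{equation}
Indeed, unvisited sites are visited at rate $1/(1-s)$, so Cauchy--Schwarz bounds
the compensator, and the martingale part has variance $O(1/N)$.

By~\eqref{eq:apriori} and~\eqref{eq:sum}, $\langle|D|\rangle\le C$. The times
outside $[\eta,1-\eta]$ contribute at most $C\eta^{1/4}$ to this average. The
fraction of rejected proposals is at most $2\gamma+C\beta$.

\subsection{Comparison with free students}

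Let $\bar w_u(s)$ start from the signs in (b) and flip site $i$ at time
$\tau_{ui}$. Its coordinates are independent with means $tm_i$, where $t=1-2s$.
By (b) and the bound on rejections, all but a fraction $C\sqrt{\eps_0}$ of the
students stay within Hamming distance $C\sqrt{\eps_0}N$ of $\bar w_u(s)$ at all
times. Call these students \textit{close}. Define
\[
\bar h(t)=A^{\sf T}\Phi\Big(\frac{-tAm}{\sqrt{1-t^2q}}\Big),\qquad
\bar\kappa(t)=\frac2N\sum_\mu\phi_{1-t^2q}\big(t(Am)_\mu\big).
\]
Both are bounded and Lipschitz in $t$, the first in the norm $\|\cdot\|$.

For fixed $s$ and bounded Lipschitz $g$, the Berry--Esseen theorem gives
\begin{equation}\label{eq:lln}
\frac1N\sum_\mu g\big((A\bar w_u(s))_\mu\big)=
\frac1N\sum_\mu\E\, g\big(t(Am)_\mu+\sqrt{1-t^2q}\,Z\big)+o(1)
\end{equation}
in expectation. It also holds in probability. The left side is uniformly
continuous in normalized Hamming distance, and such functions of independent
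coordinates concentrate.

Take a time grid of mesh $\rho'$. Let $s'$ be the last grid point before $s$, and
$t'=1-2s'$. Let $\tilde\theta$ be smooth and nonincreasing, equal to $1$ below
$-\rho$ and to $0$ above $\rho$. Put $\tilde h(w)=A^{\sf T}\tilde\theta(Aw)$. With
$s=\tau_{ui}$, define
\[
\bar D_{ui}=2\bar w_{ui}\tilde h_i(\bar w_u(s'))+\bar\kappa(t').
\]
Summing over the grid gives $\langle\bar D^2\rangle\le C/\rho'$. We claim that
\begin{equation}\label{eq:DD}
\langle|D-\bar D|\rangle\ \text{is small.}
\end{equation}

Consider a close student and $s\in[\eta,1-\eta]$. By~\eqref{eq:lln} applied to a
Lipschitz bump, only $O(\rho N)$ of its stabilities $(Aw_u(s))_\mu$ lie in
$[-\rho,\rho]$. Hence $\|h(w_u(s))-\tilde h(\bar w_u(s'))\|\le C\sqrt\rho$.

For $\kappa$, take $L=\lfloor\rho N\rfloor$. The de Moivre--Laplace theorem gives,
uniformly in $w$,
\[
K_L(w)=\frac2N\sum_\mu\phi_{4\rho}\big((Aw)_\mu\big)+o(1).
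\]
The configuration $L$ flips before time $s$ occurs at a time in $[s-2\rho,s]$. By
closeness and~\eqref{eq:lln}, its value of $K_L$ is $\bar\kappa(t')+O(\rho)$. In
particular it is bounded by a constant. The flips are $c\eta N$-spread and
$\rho\ll\eta$, so Lemma~\ref{lem:kink} shows that $\kappa(w_u(s))-\bar\kappa(t')$
is uniformly small.

Insert these two estimates in~\eqref{eq:sum}. The students that are not close, and
the times up to $s_\beta$ outside $[\eta,1-\eta]$, contribute a small amount
by~\eqref{eq:apriori} and~\eqref{eq:sum}. The pairs with $w_{ui}\ne\bar w_{ui}$ or
$\tau_{ui}>s_\beta$ do so by Cauchy--Schwarz and the bound on
$\langle\bar D^2\rangle$. This proves~\eqref{eq:DD}.

\subsection{The response at one site}

Let $a(x)=e^{-x_+}$, and let $x_i(s)$ solve~\eqref{eq:ode} from $m_i(0)$. A flip
changes the coupling term by $2\gamma(w_{ui}m_i-1/y)$. Therefore
\begin{align*}
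m_i(s)&=m_i(0)-\frac2y\sum_{\tau_{ui}\le s}w_{ui}\,
a\big(2\gamma w_{ui}m_i(\tau_{ui}-)+\beta D_{ui}\big)+\text{error},\\
x_i(s)&=m_i(0)-\frac2y\sum_{\tau_{ui}\le s}w_{ui}\,
a\big(2\gamma w_{ui}x_i(\tau_{ui})\big)+\text{error}.
\end{align*}
The suprema over $s$ of the errors, averaged over $i$, are $O(\beta^{5/4})$ plus a
term that vanishes as $y\to\infty$. In the second line this is the law of large
numbers for the visiting times. In the first line, the $O(\beta^{5/4})$ term counts
the visits after $s_\beta$. The rest is $O(1/y)$ plus the martingale of acceptance
noise. Stop each site's martingale when its modulus reaches $y^{-1/4}$. By Azuma's
inequality, all sites of a given set $I$ reach this level with probability at most
$2^{|I|}e^{-|I|\sqrt y/8}$. A union bound over $I$ shows that their fraction
vanishes as $y\to\infty$.

Subtract the two lines. Since $a$ is $1$-Lipschitz and $4\gamma<\frac12$, the
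average of $\sup_s|m_i(s)-x_i(s)|$ is at most $C\beta$. Replacing $m_i(\tau_{ui}-)$
by $x_i(\tau_{ui})$ inside $a$ therefore costs $O(\gamma\beta)$. Together
with~\eqref{eq:DD}, this gives
\[
m_i(1)-F_\gamma(m_i(0))=-\frac2y\sum_uw_{ui}
\Big[a\big(2\gamma w_{ui}x_i(\tau_{ui})+\beta\bar D_{ui}\big)
-a\big(2\gamma w_{ui}x_i(\tau_{ui})\big)\Big],
\]
up to an average error of $\beta$ times a small quantity.

By (b) and~\eqref{eq:path}, all but a fraction $O(\eps_0^{1/4}/\delta)$ of the
pairs satisfy the following. We have $w_{ui}=\bar w_{ui}$, the number
$x_i(\tau_{ui})$ has the sign of $(1-2\tau_{ui})m_i$ and modulus at least
$\eps_0^{1/4}$, and $\beta|\bar D_{ui}|\le\gamma\eps_0^{1/4}$. For these pairs the
bracket equals
$-\beta\bar D_{ui}(1+O(\gamma))\mathbf 1\{\bar w_{ui}m_i(1-2\tau_{ui})>0\}$. The
other pairs are handled by Cauchy--Schwarz. It remains to show that
$N^{-1}|Y-R(m)|_1$ is small, where
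\[
Y_i=\frac2y\sum_u\bar w_{ui}\bar D_{ui}\,
\mathbf 1\{\bar w_{ui}m_i(1-2\tau_{ui})>0\}.
\]

\subsection{Averaging over students}

Given the data, the free students are independent, so
$\E\|Y-\E Y\|^2\le C/(\rho'y)$. Also $N^{-1}|Y-\E Y|_1$ is a function of the
independent site variables $(\bar w_{ui},\tau_{ui})_{u\le y}$, and it is uniformly
continuous in normalized Hamming distance. It therefore concentrates and is small.

To compute $\E Y$, condition on $(\bar w_{ui},\tau_{ui})$. At time $s'$ site $i$
has not yet flipped. We have
$\partial_i\tilde h_i=N^{-1}\sum_\mu\tilde\theta'((Aw)_\mu)$ and
$\partial_i^2\tilde h_i=O(N^{-1/2})$. By~\eqref{eq:lln}, the mean of
$\partial_i\tilde h_i$ is $-\bar\kappa(t')/2+O(\rho)$. So, up to an error that is
small on average over $i$,
\[
\E\big[\tilde h_i(\bar w_u(s'))\,\big|\,\bar w_{ui},\tau_{ui}\big]
=\bar h_i(t')-\tfrac12(\bar w_{ui}-t'm_i)\bar\kappa(t').
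\]
Consequently the conditional mean of $\bar w_{ui}\bar D_{ui}$ is
$2\bar h_i(t')+t'm_i\bar\kappa(t')$. Given $\tau_{ui}=s$, the indicator in $Y_i$ has
probability $(1+|m_i|\,\mathrm{sign}\,t)/2$. Up to a small error, we obtain
\[
\E Y_i=\frac12\int_{-1}^1\big(1+|m_i|\,\mathrm{sign}\,t\big)
\big(2\bar h_i(t)+tm_i\bar\kappa(t)\big)\,dt .
\]
Now $2\bar h(t)-A^{\sf T}\mathbf 1$ is odd in $t$ and $\bar\kappa$ is even.
Moreover
\[
\int_0^1\big(A^{\sf T}\mathbf 1-2\bar h(t)\big)dt=A^{\sf T}\Psi_q(Am),\qquad
\int_0^1t\bar\kappa(t)\,dt=c(m).
\]
The integral is therefore $R_i(m)$. \qed

\section{From linear response to message passing}\label{app:amp}

\subsection{State evolution}

Let $\zeta\in\{\pm1\}^N$ be uniform and independent of the data. Call a vector
\textit{first-order} if it is obtained from $\zeta$, $w_0$ and
$\mathbf 1\in\R^M$ by finitely many operations, chosen independently of $N$, of
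two kinds: multiplication by $(\xi_i^\mu)/\sqrt N$ or its transpose, and
coordinatewise Lipschitz maps of previously obtained vectors. We use the following
known result.

\begin{quote}
The joint empirical law of finitely many first-order vectors of the same length
converges in probability, in the Wasserstein-2 metric, to a deterministic law. The
limit is the same as for standard Gaussian patterns.
\end{quote}

See~\cite[Secs.~2--3]{han}, and also~\cite{mw,wzf}. Say that a vector is
\textit{approximable} by a class if, for every $\eps>0$, it is w.h.p. within $\eps$
in $\|\cdot\|$ of a member of the class. The result extends to vectors approximable
by first-order ones, which we call \textit{regular}.

Regular vectors are closed under coordinatewise maps of linear growth that are
continuous almost everywhere for the limit law. In particular the labels are
regular, so regular vectors are closed under $A$ and $A^{\sf T}$. This transfers
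the Gaussian state evolution of~\eqref{eq:amp} to our patterns. If $m$ is regular
with $|m_i|\le\frac12$, then $\|m\|^2$ and $c(m)$ converge to constants, and
$R(m)$ is regular.

\subsection{What evaluations of $R$ can compute}

A \textit{program} is a finite recursion
\[
R^{j+1}=R\big(f_j(\zeta,R^1,\dots,R^j)\big),
\]
where each $f_j$ is odd, Lipschitz and bounded by $\frac12$. Its \textit{outputs}
are the odd Lipschitz coordinatewise functions of $(\zeta,R^1,R^2,\dots)$. Let
$\mathcal A$ be the class of vectors approximable by outputs of programs. It
consists of regular vectors. It is closed under approximation, under $R$, and under
odd coordinatewise maps of the kind just described. In particular it is a linear
space, and it contains $R(0)=A^{\sf T}\mathbf 1$.

\begin{lemma}\label{lem:prog}
If $b_1,\dots,b_J\in\mathcal A$ and $G:\R^J\to\R$ is Lipschitz, then
$A^{\sf T}G(Ab_1,\dots,Ab_J)\in\mathcal A$. Consequently every AMP iterate $m^n$
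belongs to $\mathcal A$.
\end{lemma}

\begin{proof}
Let $m\in\mathcal A$ have $|m_i|\le\frac12$. If all $|m_i|\ge\delta$, solving
\eqref{eq:R} for $A^{\sf T}\Psi_q(Am)$ shows that this vector lies in $\mathcal A$.
In general, replace the entries with $|m_i|<\delta$ by $\delta\zeta_i$, and let
$\delta\to0$ avoiding the atoms of the limit law of $|m|$.

\textit{Odd $G$.} By truncation we may assume that the $b_j$ are bounded. Let $\nu$
be the symmetrization of the limit law of $(Ab_1,\dots,Ab_J)$. For $x\in\R^J$ let
$q(x)=\lim\|\sum_jx_jb_j\|^2$. Taking $m=r\sum_jx_jb_j$ with $r>0$ small proves the
assertion for the functions
\[
z\mapsto r\Psi_{r^2q(x)}(r\,x\cdot z)=
\int_0^r\Big[2\Phi\Big(\frac{t\,x\cdot z}{\sqrt{1-t^2q(x)}}\Big)-1\Big]dt .
\]
It suffices to show that they span a dense subspace of the odd functions in
$L^2(\nu)$. Suppose that an odd $g$ is orthogonal to all of them. Differentiating
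in $r$ gives $\int g(z)[2\Phi(s\,x\cdot z)-1]\,d\nu=0$ for all small $s>0$.
Differentiating in $s$ gives
\[
\int g(z)\,(x\cdot z)\,e^{-s^2(x\cdot z)^2/2}\,d\nu=0 .
\]
The image of $g\nu$ under $z\mapsto x\cdot z$ is an odd signed measure, so it
vanishes by uniqueness of Laplace transforms. Since $x$ is arbitrary, $g=0$ by the
Cram\'er--Wold theorem.

\textit{General $G$.} Here we use that the data are linearly separable. Gradient
descent on the convex function
$\mathcal L(b)=N^{-1}\sum_\mu\log(1+e^{-(Ab)_\mu})$ reads
\[
b\mapsto b+cA^{\sf T}\big(\mathbf 1-\tanh(Ab/2)\big).
\]
Started at $0$, it stays in $\mathcal A$ by the odd case. For a small constant $c$,
the standard convergence bound gives
$\mathcal L(b^n)\le\mathcal L(Kw_0)+CK^2/n$ for every $K>0$. The first term tends
to $\alpha\E\log(1+e^{-K|Z|})$, which is small for large $K$. So some
$b_*\in\mathcal A$ has $(Ab_*)_\mu\ge1$ for all but an arbitrarily small fraction
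of the examples.

By truncation assume that $G$ is bounded, and let $\chi$ be the projection of $\R$
onto $[0,1]$. The function
\[
(z,z_*)\mapsto\chi(z_*)G(z)-\chi(-z_*)G(-z)
\]
is odd, bounded and Lipschitz, and equals $G(z)$ when $z_*\ge1$. Apply the odd case
with $z_*=Ab_*$.

Finally, $g^n$ in~\eqref{eq:amp} is a Lipschitz function of $Am^0,\dots,Am^n$, and
$\tanh$ is odd. So $m^n\in\mathcal A$ by induction.
\end{proof}

\subsection{Running a program: proof of Theorem~\ref{thm:amp}}

Begin with a $(0,\infty)$ sweep. By symmetry it leaves all students equal to a
uniform vector $\zeta$, independent of the data. Fix a program. We prove the
following by induction on $j$.

\begin{quote}
$(*_j)$ For every $\eps>0$ there are a finite schedule, finitely many disjoint
compact intervals $I_k\subset(0,1]$, and vectors $d_k\in\R^{j+1}$ with this
property. For each large even $y$, w.h.p. all but $\eps N$ sites have, for some $k$
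and some sign, $m_i\in\pm I_k$ and $|(\zeta_i,R_i^1,\dots,R_i^j)\mp d_k|<\eps$.
\end{quote}

For $j=0$ take $I_1=\{1\}$ and $d_1=1$. Assume $(*_j)$ and fix $\eps$. Choose a
finite family of disjoint compact intervals $U$, closed under $U\mapsto-U$, of
length less than $\eps/2$, whose interiors carry mass greater than $1-\eps/4$ for
the limit law of $R^{j+1}$. There is $\eps'>0$ such that any approximation of
$R^{j+1}$ with average error $\eps'$ lies in the same interval $U$ as $R^{j+1}$ at
all but $\eps N/2$ sites.

\textit{Choice of parameters.} The map $R$ is Lipschitz from $\|\cdot\|$ to
$N^{-1}|\cdot|_1$. Take $\delta\ll\eps'$ and $p=c\delta$, with $c$ a small absolute
constant. Let $\eps_0$ be given by Lemma~\ref{lem:resp} for accuracy $\eps'/4$.
Apply $(*_j)$ with an accuracy much smaller than $\eps_0$, $\delta$ and $\eps$.

Choose codewords $c_k$ with distinct moduli in $[\delta,\frac12]$, within $2\delta$
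of $f_j(d_k)$. Let $\hat m_i=\pm c_k$ if $m_i\in\pm I_k$, and $\hat m_i=\delta$ at
the remaining sites. Then $R(\hat m)$ has average distance at most $\eps'/4$ from
$R^{j+1}$. Choose $\gamma<\eps_0$ so small that the $F_\gamma(c_k)$ have distinct
nonzero moduli. Then choose $\beta$ small enough for Lemma~\ref{lem:resp}, and so
that the intervals $\pm(F_\gamma(c_k)+\beta U)$ are disjoint and avoid $0$.

\textit{The sweeps.} By~\eqref{eq:path}, each $c_k$ has a preimage $x_k$ under
$F_{1/20}$ with $\frac45\delta\le|x_k|\le\frac23$. Append the following sweeps,
using Lemma~\ref{lem:word} for the first two items.
\begin{enumerate}
\item A word that sends the $I_k$ into the interiors of disjoint compact
subintervals of $(1-\eps_0/8,1)$.
\item A word that sends those subintervals within $\beta^2$ of the points $x_k$.
\item One $(0,1/20)$ sweep.
\item One $(\beta,\gamma)$ sweep.
\end{enumerate}
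All of these are fixed before $y$. As $y\to\infty$, the fraction of sites that fail
to follow the words vanishes. So, after item 3, the sites that started in some
$\pm I_k$ have magnetization $\hat m_i+O(\beta^2)$, apart from a vanishing fraction.

\textit{Hypotheses of Lemma~\ref{lem:resp}.} Condition on the data and on the
history up to the end of item 1. The sites then evolve independently during items 2
and 3. In item 3, by~\eqref{eq:path}, the magnetization of a site starting near
$\pm x_k$ has modulus of order at least $\delta$ in the first and last quarters of
the sweep, with opposite signs. Whatever its value, each weight is therefore
rejected with probability at least a constant times $\delta$. It is accepted with
probability at least $e^{-1/10}$. This proves (a).

For (b), consider a site that has followed item 1. Its minority consists of fewer
than $\eps_0y/16$ students. A uniformly random configuration with the same
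magnetization therefore differs from the actual one by a permutation that moves at
most $\eps_0y/8$ students. Sweeps at $\beta=0$ commute in law with permutations of
the students at a site. We can thus couple the two evolutions so that they keep
differing by this permutation. The copy stays exchangeable and ends with
magnetization near $\hat m_i$. It can then be coupled to independent signs of mean
$\hat m_i$, with expected disagreement $O(\beta^2)$ plus a term that vanishes as
$y\to\infty$. The law of large numbers over sites gives (b).

\textit{Conclusion.} By Lemma~\ref{lem:resp}, after item 4 all but $\eps N$ sites
have $m_i\in F_\gamma(\hat m_i)+\beta U$, with $U$ the interval containing
$R_i^{j+1}$, and also satisfy the estimate in $(*_j)$. Attach to
$F_\gamma(c_k)+\beta U$ the vector $(d_k,\text{midpoint of }U)$, and negate both if
the interval is negative. This proves $(*_{j+1})$.

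By Lemma~\ref{lem:prog}, $m^n$ is approximated by an output
$f(\zeta,R^1,\dots,R^j)$. Truncating $f$, we may take its values in a compact
subinterval of $(-1,1)$. Apply $(*_j)$, and finish with a word that sends each $I_k$
close to $f(d_k)$. \qed

\section{Exact recovery}\label{app:end}

\subsection{The landscape near the teacher}

Put $\kappa_0=\alpha\sqrt{2/\pi}$. Call site $i$ \textit{wrong} if
$w_i\ne w_{0i}$, and \textit{exceptional} if
\[
\big|2w_ih_i(w)+2\kappa_0\mathbf 1\{i\text{ wrong}\}\big|>\kappa_0/4 .
\]
Suppose that $|\kappa(w)-\kappa_0|\le\kappa_0/2$. By~\eqref{eq:flip}, flipping a
nonexceptional site then lowers the energy if the site is wrong, and raises it
otherwise.

\begin{lemma}\label{lem:land}
For every $\alpha>0$ there is $d_0>0$ such that w.h.p. the following holds for all
$1\le k\le d_0N$, with $d=k/N$, and all $w$ with $j\le k$ wrong sites.
\begin{enumerate}
\item[(i)] $\kappa_0j/2\le E(w)\le2\kappa_0j$.
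\item[(ii)] At most $kd^{1/5}$ sites are exceptional.
\item[(iii)] $|K_L(w)-\kappa_0|\le\kappa_0/4$ for $L=\lfloor kd^{1/2}\rfloor$, and
also for $L=0$ if $k\le N^{0.45}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $w_0=\mathbf 1$ without loss of generality. There are at most
$\exp(Ck\log(1/d))$ choices of $w$. Fix one.

By the local limit theorem, $\E K_L(w)=\kappa_0+O(L/N)+o(1)$. Since
$f_L\le C/\sqrt{L+1}$, a deviation of $\kappa_0/8$ has probability at most
$2\exp(-c\sqrt{(L+1)N})$. The exponent is at least $ckd^{-1/4}$ for the first
choice of $L$, and $c\sqrt N$ for the second. A union bound gives (iii).

By symmetry, $\E[\sigma^\mu\xi_i^\mu]=\E|T_N|/N$. Writing $(-x)_+=(|x|-x)/2$ gives
the exact formula
\[
\E E(w)=jMN^{-3/2}\,\E|T_N|=j(\kappa_0+o(1)).
\]
Together with~\eqref{eq:flip} and $\E\kappa=\kappa_0+o(1)$, this shows that
$\E[2w_ih_i]=-2\kappa_0\mathbf 1\{i\text{ wrong}\}+o(1)$.

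If $S_\mu\le1$, the sum of $\xi_i^\mu$ over the correct sites has modulus at most
one more than that of the sum over the wrong sites. Hence
$\Prob(S_\mu\le1)\le C\sqrt d$. Suppose that the $Y_\mu$ are i.i.d. with
$|Y_\mu|\le2|G_\mu|\mathbf 1\{S_\mu\le1\}$, where $G_\mu$ is $n^{-1/2}$ times a
signed sum of $n\le k$ entries of $\xi^\mu$. Since $G_\mu$ is subgaussian,
Cauchy--Schwarz gives
$\log\E e^{\lambda(Y_\mu-\E Y_\mu)}\le C\lambda^2d^{1/4}$ for $|\lambda|\le1$.
Choosing $|\lambda|$ of order $\sqrt{n/N}\,d^{-1/4}$ yields
\begin{equation}\label{eq:dev}
\Prob\Big(\Big|\sum_\mu(Y_\mu-\E Y_\mu)\Big|>c\sqrt{nN}\Big)\le2\exp(-c'nd^{-1/4}).
\end{equation}

For (i) take $n=j=k$ and $Y_\mu=(-S_\mu)_+/\sqrt j$, with $G_\mu$ the normalized sum
over the wrong sites. The case $j=0$ is trivial. For (ii) take
$n=\lfloor kd^{1/5}\rfloor+1$ and
$Y_\mu=\theta(S_\mu)\sigma^\mu n^{-1/2}\sum_{i\in J}s_i\xi_i^\mu$, for a set $J$ of
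$n$ sites and signs $s_i$. If $n$ sites are exceptional, some choice of $J$ and $s$
produces the deviation in~\eqref{eq:dev}. In both cases the exponent is at least
$c'kd^{-1/20}$, which exceeds the entropy $Ck\log(1/d)$ of all choices when $d_0$ is
small. All these bounds sum to $o(1)$ over $k$.
\end{proof}

\subsection{Halving the number of errors}

Decrease $d_0$ if necessary, depending only on $\alpha$. Suppose that the students
are unanimous with at most $k$ wrong sites, where $N^{1/6}\le13k\le d_0N$. We give
four sweeps after which they are unanimous with at most $k/2$ wrong sites.

From a unanimous state, a $(0,\gamma)$ sweep rejects each weight of a given student
with the same probability, independently across sites. This probability is
continuous in $\gamma$ and goes from $0$ to $1$. Choose $\gamma_k$ to make it $k/N$,
and perform
\[
(0,\gamma_k),\qquad(0,0),\qquad(\infty,0),\qquad(0,\infty).
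\]
The first two sweeps flip each weight of a given student independently with
probability $k/N$. Outside probability $e^{-ck}$, the number of these flips lies in
$[k/2,2k]$. We regard them as performed in random order, as a prelude to the third
sweep.

The student now has at most $3k$ errors, so its energy is at most $6\kappa_0k$. The
third sweep does not increase the energy and changes one site at a time. By (i), the
student never has more than $12k$ errors. We use Lemma~\ref{lem:land} with radius
$13k$ and put $d=13k/N$.

Follow the third sweep until fewer than $k/32$ wrong sites are unvisited, or until
$|\kappa-\kappa_0|>\kappa_0/2$. Before then, at least $k/32-13kd^{1/5}\ge k/64$
unvisited sites would be accepted. The next accepted site is uniform among the
unvisited acceptable ones. So the prelude and these flips form a $k/64$-spread
process.

If $13k\le N^{0.45}$, (iii) excludes the second stopping rule directly. Otherwise
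apply Lemma~\ref{lem:kink} with $\mathcal W$ the Hamming ball of radius $13k$ around
the teacher, $L=\lfloor13kd^{1/2}\rfloor$ and $\eps K=\kappa_0/4$. Its condition
holds because $d^{1/8}\log(1/d)$ is small, and $L$ is shorter than the prelude.
Together with (iii), it excludes the second rule outside probability $O(1/N)$.

Before stopping, consider only the visits to sites that are wrong or exceptional at
that moment. By (ii), each such visit is exceptional with conditional probability at
most $13kd^{1/5}/(k/32)$, which is as small as we wish. At most $3k$ visits are to
wrong sites. By Chernoff's bound applied to the first $4k$ such visits, at most
$k/32$ exceptional visits occur, outside probability $e^{-ck}$. Every nonexceptional
visit leaves its site correct.

At the stopping time the student therefore has at most $k/16$ errors, and energy at
most $\kappa_0k/8$. By (i), it ends the sweep with at most $k/4$ errors. A site is
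wrong after the fourth sweep only if it was wrong for at least half of the students.
This leaves at most $k/2$ wrong sites.

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:fed}}

Let $\alpha>\alpha_c$. Since $q_n\to1$, Theorem~\ref{thm:amp} gives a finite schedule
and a $y_0$ such that $\|m-w_0\|^2\le d_0/14$ w.h.p. for each even $y\ge y_0$. A
$(0,\infty)$ sweep then makes the students unanimous with at most $d_0N/14$ errors.

Apply the halving step $O(\log N)$ times, until $13k<N^{1/6}$. The failure
probabilities sum to $o(1)$ over all stages and students. Now $13k\,d^{1/5}<1$. By
(ii) and (iii), throughout the ball of radius $13k$ no site is exceptional and
$|\kappa-\kappa_0|\le\kappa_0/4$. One $(\infty,0)$ sweep corrects every wrong weight
and changes no other. This proves Theorem~\ref{thm:main}.

For Theorem~\ref{thm:fed}, observe that Lemmas~\ref{lem:kink} and~\ref{lem:land} and
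the halving step hold for every positive $\alpha$. They therefore apply to each
shard, with load $\alpha/\Gamma$. Sweeps at $\beta=0$ do not involve the examples. In
Appendix~\ref{app:resp}, define $h$, $\kappa$, $\tilde h$, $\bar h$ and $\bar\kappa$
from each student's own shard. All estimates there are unchanged except the
computation of $\E Y$. Since $\bar h$ and $\bar\kappa$ are sums over examples,
averaging over the groups replaces $R(m)$ by $R(m)/\Gamma$, with $R$ defined by the
pooled data. Appendix~\ref{app:amp} then applies with the intervals $\beta U$
replaced by $\beta U/\Gamma$ and the accuracy in Lemma~\ref{lem:resp} divided by
$\Gamma$. \qed

\end{document}
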